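# STEPWISE KNOT SEARCH CAN MAKE SEMIPARAMETRIC MODEL SELECTION INCONSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criteria $AIC^*$ and $AICC^*$ charge $\log n$ for each linear predictor and about 2 for each spline coefficient. Shi, Wang and Zheng proved their consistency by assuming that the forward/backward knot search ends at nearly the same fit for all correct linear models. We ask whether it does. For step-function splines with $\kappa n^{1/3}$ candidate knots, a linear trend, and Gaussian predictors and errors, it does when the predictors are unrelated to the nonparametric variable. It does not when the mean of a superfluous predictor has a small off-centre shift and $\kappa$ is large. The probability of selecting the true model then either tends to $1/2$ or oscillates between 0 and 1, and $AIC^*$ asymptotically makes the same choice as $AIC$. Exhaustive knot search remains consistent. For every spline degree $m\ge1$, we give a clustered design for which stepwise search is inconsistent and exhaustive search is consistent.

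**Key words.** $AIC^*$, $AICC^*$, partly linear model, knot selection, binary segmentation.

## 1 Introduction

Fitting the partly linear model
$$Y_i=X_i'\beta+g_0(T_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$
by regression splines requires a choice of linear predictors and a choice of knots. Following [2], Shi, Wang and Zheng [1] made both choices with
$$AIC^*=n\log\hat\sigma^2+p\log n+2N,\qquad AICC^*=AIC^*+\frac{2(N+1)(N+2)}{n-N-2}.$$
Here $p$ counts the predictors, $N$ counts the spline coefficients, and $n\hat\sigma^2$ is the residual sum of squares.

In [1] the knots are found separately for each linear model by a forward/backward algorithm (cf. [3]). The consistency theorem there rests on its Assumptions 5 and 6. These require that adding superfluous predictors to the true model changes the final values of $N$ and $n\hat\sigma^2$ by only $o_P(\log n)$. The support offered for them is numerical.

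Bunea [4] obtained consistency by exact minimization over regular partitions, with a much heavier penalty on the predictors. Greedy partitions combined with a global linear part are used in [5] and [6]. Breiman [7] emphasized the instability of subset selection and trees. Split points of trees are analysed in [8], and stopping rules in [9]. We know of no earlier result on how the path of a knot search affects the selection of the linear part.

A superfluous predictor has a negligible coefficient at the end of the search. At the start, however, it is a proxy for the unfitted part of $g_0$, and it can move the first knot. Does the search forget this?

For step-function splines and a linear trend, with a fine enough candidate grid, we show that it does not. An arbitrarily small off-centre shift in the predictor's mean alters a positive fraction of the final knots. The resulting difference between the criterion values is at least $n^{1/6-o(1)}$, which overwhelms $\log n$. We obtain its limit law and deduce inconsistency. A simpler example, with an irregular design, covers every higher degree.

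Section 2 states the results. They are proved in Section 3, using lemmas whose proofs are in Section 4.

## 2 Main Results

The splines have degree $m$. The candidate knots are the $j/k$ quantiles of the $T_i$, $1\le j<k$.

**Definition 1** For a given linear model $\lambda\subset\{1,\dots,p\}$, the *stepwise search* starts with no knots. It repeatedly adds the knot that lowers the criterion most, until no addition lowers it. It then deletes knots in the same way. The *exhaustive search* minimizes over all sets of candidates. In either case, the linear model with the smallest final value is selected.

**Assumption A** $T_i=i/n$, $g_0(t)=\gamma t$ with $\gamma>0$, and the $\varepsilon_i$ are i.i.d. $N(0,1)$. Further,
$$X_i=U_i+(0,\dots,0,\,c\,1\{T_i>t_0\})',\qquad 0<t_0<1,$$
where the $U_i$ are i.i.d. $N(0,I_p)$ and independent of the errors. The coefficients $\beta_1,\dots,\beta_{p-1}$ are nonzero, and $\beta_p=0$.

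**Assumption B** $m=0$ and $k=\kappa n^{1/3}$ for a fixed positive integer $\kappa$. To avoid rounding, $n$ runs through the cubes of the multiples of $\kappa$.

The order $n^{1/3}$ is the one that balances bias and variance for step functions. The correct linear models are the true model $\lambda_0$ and the full model $\lambda_*$. Let $D_n$ be the final stepwise value of $AIC^*$ for $\lambda_*$ minus that for $\lambda_0$. Below, $c_0>0$ is a small absolute constant.

**Theorem 1** *Suppose that Assumptions A and B hold and $|c|\le c_0$.*

(i) *$AIC^*$ is consistent with the exhaustive search. It is also consistent if every linear model is evaluated at the stepwise knots of the full model.*

(ii) *If $c=0$, the stepwise searches for $\lambda_0$ and $\lambda_*$ return the same knots with probability tending to one. Assumptions 5 and 6 of* [1] *hold, and stepwise $AIC^*$ is consistent.*

**Theorem 2** *Suppose that Assumptions A and B hold, $0<|c|\le c_0$, $t_0\ne1/2$, and $\kappa\ge\kappa_0(c,t_0,\gamma)$. There are a continuous function $\Psi$, with period 1 and $\int_0^1\Psi=0$, and random variables $\omega_n$ such that*
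$$\frac{D_n-k\Psi(\log_2k)}{\omega_n}\xrightarrow{d}N(0,1).$$
*For every $\epsilon>0$,*
$$P\{n^{1/6-\epsilon}\le\omega_n\le n^{1/5+\epsilon}\}\to1,\qquad \sup_xP\{|D_n-x|\le n^{1/6-\epsilon}\}\to0.$$

**Corollary** *Under the conditions of Theorem 2, the following hold for the stepwise search.*

(i) *The probability of selecting $\lambda_0$ either tends to $1/2$, or has lower limit 0 and upper limit 1.*

(ii) *Replacing $\log n$ in $AIC^*$ by any $a_n\in[0,n^{1/6-\epsilon}]$ leaves the selected model unchanged with probability tending to one. In particular, $AIC^*$ and $AIC$ asymptotically agree.*

(iii) *Assumptions 5 and 6 of* [1] *do not both hold.*

The splines in [1] have degree $m\ge1$, and the number of candidate knot sets is required to be $o(n/k)$. Failure is possible under these restrictions too.

**Theorem 3** *For every $m\ge1$ there are a polynomial $g_0$, a sequence $k\to\infty$ with $2^kk=o(n)$, and a triangular design with most $T_i$ in a shrinking cluster, with the following property. With normal errors and a single, superfluous predictor, exhaustive $AIC^*$ is consistent, whereas stepwise $AIC^*$ selects the predictor with probability at least $P(\chi_1^2<2)-o(1)\approx0.84$.*

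**Remark** All these results also hold for $AICC^*$. Its extra term is $O(k^2/n)$ and changes by $O(k/n)$ in one step, and the proofs allow for this. We do not determine which alternative in part (i) of the Corollary occurs. Nor do we treat regular designs with $m\ge1$, or other stopping rules.

## 3 Proof of Theorems

Assumptions A and B and $|c|\le c_0$ are in force, except in the proof of Theorem 3.

We write $\tilde O(x)$ for a quantity bounded in absolute value by $x$ times a fixed power of $\log k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(k^{-r})$ for every $r$. In particular, polynomially many centred normal variables are w.o.p. all bounded by $\log k$ times their standard deviations.

Put $y=Y-X\beta$. The candidates divide the sample into $k$ blocks. We identify the knot $j/k$ with $j$, so a *cell* $(a,b]$ consists of blocks $a+1,\dots,b$ and has length $\ell=b-a$. The block sums of $y$, divided by $(n/k)^{1/2}$, are
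$$W_i=\text{const}+\mu i+\xi_i,\qquad \mu=\gamma\kappa^{-3/2},$$
with i.i.d. standard normal $\xi_i$. Extend $(\xi_i)$ to all integers, and let $S$ be the random walk with these increments and $S_0=0$.

For $a<j<b$, $u=j-a$ and $v=b-j$, define
$$z(a,j,b)=\sqrt{uv/\ell}\,\big(\bar W_{(j,b]}-\bar W_{(a,j]}\big),\qquad z^\circ=Ez=\tfrac{\mu}{2}\sqrt{\ell uv}.\tag{3.1}$$
Then $z=e_j'y$ for a unit vector $e_j$. For $j<j'$ in the same cell, $e_j'e_{j'}=\{uv'/(u'v)\}^{1/2}$. Hence
$$\|e_j\pm e_{j'}\|^2\ge1/\ell,\qquad \|e_j-e_{j'}\|^2\le C|j-j'|/\ell,\tag{3.2}$$
the second bound holding in the middle third of the cell.

The *cost* $F_K$ of a knot set $K$ is the sum over its cells of $\sum(W_i-\bar W)^2+2$. The *ideal search* on an interval $I$ has two stages. It recursively splits each cell at the maximizer of $|z|$, provided that the maximum exceeds $\sqrt2$; the cells that arise are its *nodes*. It then repeatedly deletes the knot with the smallest $|z|$, computed from its two neighbours, while that value is below $\sqrt2$. Let $F(I)$ be the final cost and put $f(|I|)=EF(I)$. The function $f$ depends only on $\mu$.

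We also need a noiseless version of the forward stage. For $0\le a<b\le1$, put $\rho=b-a$, $x=(t_0-a)_+$, $x'=(b-t_0)_+$, and
$$B(a,b)=\frac{(cxx'/2)^2}{1+c^2xx'/(x+x')},\qquad Q(s)=\frac{\rho(s-a)(b-s)}4+B(a,s)+B(s,b).$$
Splitting $[0,1]$ recursively at the maximizer $s(a,b)$ of $Q$ gives the *population tree* of $\lambda_*$. For $\lambda_0$, here and below, read $c=0$; its population tree is dyadic.

**Lemma 1** *We have $Q''\le-\rho/4$ almost everywhere and $s(a,b)=(a+b)/2+O(c^2\rho^2)$. The map $s$ has local Lipschitz constant at most $1+C\rho$ in the maximum norm. Population cells of depth $d$ have lengths in $[0.9,1.1]\,2^{-d}$. If $c\ne0$ and $t_0\ne1/2$, then $s(0,1)\ne1/2$.*

Let $\tau^2$ be the decrease in the residual sum of squares when a knot $j$, lying in the cell $(a,b]$, is added to $K$. The sign of $\tau$ is fixed in (4.1). If $c\neq0$, a cell with $kt_0$ in its interior is the *jump cell*. Its length is $\ell_0$, and $\ell_0=0$ if there is none.

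**Lemma 2** *For both correct models, w.o.p., the following hold for all $K$ and $j$.*

(i) $|\tau-z^\circ|\le Cc^2\mu\ell^{3/2}+\tilde O(1)$, *with $C$ absolute.*

(ii) *If $\ell$ exceeds a suitable power of $\log k$, the maximizer of $|\tau|$ in the cell is within $\tilde O(1)$ of $ks(a/k,b/k)$. The maximizer of $|z|$ is within $\tilde O(1)$ of the midpoint.*

(iii) *Outside the jump cell, $\tau-z=\tilde O((\ell_0/k)^2+k^{-3/2})$. If $\ell_0=\tilde O(1)$, then $\tau-z=\tilde O(k^{-1/2})$ in every cell.*

*Moreover, uniformly over $K$ whose cells have length $\tilde O(1)$, we have $\hat\sigma^2=1+\tilde O(k^{-3/2})$ w.o.p. and*
$$AIC^*(\lambda,K)=A_n+F_K+\#(\lambda)\log n+O_P(1),\tag{3.3}$$
*where $A_n=o_P(n)$ depends on neither $\lambda$ nor $K$.*

Adding a knot lowers the criterion exactly when $\tau^2>2\hat\sigma^2\{1+O(k/n)\}$, and w.o.p. $\hat\sigma^2=O(1)$ for all $K$. By (i), a knot set that no addition improves therefore has cells of length $\tilde O(1)$.

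By (ii) and Lemma 1, errors in the knot positions accumulate only additively, up to a bounded factor. We can thus fix a power $\Delta$ of $\log k$ with the following property. W.o.p., each forward knot of depth $d$, with $2^{-d}k\ge\Delta^2$, lies within $\Delta$ of $k$ times the corresponding population knot. The same holds for the ideal search on any interval, relative to its dyadic subdivision. The integers within $\Delta$ of a point form its *zone*.

Call $j$ a *wall* if $W_{i'}-W_i>3$ whenever $j-\log^2k<i\le j<i'\le j+\log^2k$.

**Lemma 3** *W.o.p., every subinterval of $(0,k]$ of length $\log^4k$ contains a wall, and $z(a,j,b)>2$ for every wall $j$ and all $0\le a<j<b\le k$. Also $F(I)=\tilde O(|I|)$. For every partition $\mathcal P$ of $I$ into nodes of its ideal search,*
$$F(I)=\sum_{J\in\mathcal P}F(J)+\tilde O(\#\mathcal P).\tag{3.4}$$

Choose $d_0$ with $2^{d_0}\asymp k^{2/5}$. Let $\mathcal P_0$ and $\mathcal P_*$ be the partitions into forward cells of depth $d_0$ for the two models. Refine $\mathcal P_*$ to $\mathcal P_*'$ by following the forward splits of the jump cell until its length is of order $\Delta^2$, or until there is no jump cell. This adds $O(\log k)$ cells.

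**Lemma 4** *With probability tending to one, the following hold.*

(i) *The partitions $\mathcal P_0$ and $\mathcal P_*$ are produced by the first $2^{d_0}-1$ steps, and all final cells have length $\tilde O(1)$.*

(ii) *For $\lambda_0$, and for $\lambda_*$ if $c=0$, the stepwise search has the same nodes and final knots as the ideal search on $(0,k]$.*

(iii) *For $\lambda_*$, the final cost is $\sum_{J\in\mathcal P_*'}F(J)+\tilde O(k^{2/5})$.*

**Lemma 5** (i) *Let $I=(a,b]\subset(0,k]$. Let the set $A$ contain $a$ and $b$, and let $A\cap[a,b]$ be covered by $\tilde O(1)$ intervals of length $\tilde O(1)$. Then w.o.p. $E\{F(I)\mid S_A\}=f(|I|)+\tilde O(1)$.*

(ii) *There is a continuous function $\Phi$ of period 1 such that $\bar f(x)=x\Phi(\log_2x)$ satisfies $f(\ell)=\bar f(\ell)+\tilde O(1)$ and $\bar f(x)-\bar f(x')=\tilde O(1+|x-x'|)$ for arguments at most $k$.*

(iii) *W.o.p., $F(I)=f(|I|)+\tilde O(|I|^{2/3})$ for all $I\subset(0,k]$.*

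Periodic terms like $\Phi$ are familiar from deterministic recurrences that divide at one half (cf. [10]). The next lemma shows that the final cells remember the length of the interval in which the search began. Put $\ell_*=(32/\mu^2)^{1/3}$, and call $i$ *$\alpha$-calm* if $|S_{i+r}-S_i|\le\alpha|r|$ for all integers $r$.

**Lemma 6** *Given $\eta>0$ and a sufficiently small $\mu$, there is an $\alpha>0$ with the following property. Let $|I|\ge\ell_*$ and let $i\in I$ be $\alpha$-calm. In the ideal search on $I$, the final cell $J$ containing $i$ has $|J|\le2\ell_*$, and $\log_2(|J|/|I|)$ is within $\eta$ of an integer.*

**Proof of Theorem 1** A model that omits one of the first $p-1$ predictors has $\hat\sigma^2\ge1+\min_{j<p}\beta_j^2+o_P(1)$, even with all knots. By (3.3), it loses to a correct model by an amount of order $n$.

Let $K$ be the exhaustive or the stepwise knot set of $\lambda_*$. In either case its cells have length $\tilde O(1)$. By (3.3),
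$$AIC^*(\lambda_*,K)-AIC^*(\lambda_0,K)=\log n+O_P(1).$$
This proves (i). Together with Lemma 4(ii), it also proves (ii). ∎

**Proof of Theorem 2** The proof has four steps.

**Step 1** We identify the periodic term. Let $\mathcal P_*^-$ be $\mathcal P_*$ without its jump cell, and put
$$D^*=\sum_{J\in\mathcal P_*^-}\{F(J)-f(|J|)\}-\sum_{J\in\mathcal P_0}\{F(J)-f(|J|)\}.$$
Apply Lemma 5(iii) to the $O(\log k)$ members of $\mathcal P_*'\setminus\mathcal P_*^-$, whose lengths are $O(k^{3/5})$. By (3.3), (3.4) and Lemma 4, with probability tending to one,
$$D_n=D^*+\sum_{J\in\mathcal P_*'}f(|J|)-\sum_{J\in\mathcal P_0}f(|J|)+\tilde O(k^{2/5}).$$

By Lemma 5(ii), we may replace each $f(|J|)$ by $\bar f(k\rho)$, where $\rho$ is the length of the corresponding population cell. Since $\bar f(2x)=2\bar f(x)$, the sum over $\mathcal P_0$ becomes $k\Phi(\log_2k)$.

In the other sum, bisecting a population cell changes nothing. Splitting the population cell that contains $t_0$ changes the sum by $\tilde O(1+k\rho^2)$, where $\rho=O(k^{-2/5})$. Continue these splits until $k\rho\le1$; the remaining cells contribute $O(1)$.

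Let $\rho_1,\rho_2,\dots$ be the lengths of the maximal population cells without $t_0$ in their interior, so that $\sum\rho_i=1$. We obtain
$$D_n=D^*+k\Psi(\log_2k)+\tilde O(k^{2/5}),\qquad \Psi(x)=\sum_i\rho_i\{\Phi(x+\log_2\rho_i)-\Phi(x)\}.\tag{3.5}$$
The function $\Psi$ is continuous and periodic, with mean zero.

**Step 2** We separate the early steps from the remaining noise. Let $A$ be the union of the zones of $0$, $k$, $kt_0$, and the rescaled population knots of depth at most $d_0$ in both trees. Put $\mathcal G=\sigma(X,X'y,S_A)$.

With its candidates restricted to $A$, a search is $\mathcal G$-measurable. Redefine $\mathcal P_0$ and $\mathcal P_*$ by the first $2^{d_0}-1$ steps of the restricted searches. If their knots are not in the proper zones, use the rounded population partitions instead. This changes nothing with probability tending to one.

Let $y^b$ be the block-constant part of the noise that corresponds to the bridges of $S$ between consecutive points of $A$. It is orthogonal to the vector $(1\{T_i>t_0\})$, so $X'y^b=U'y^b=O_P(k^{1/2})$.

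Given $(X,S)$, the within-block noise makes $X'y$ normal, with covariance at least $nI/2$ w.o.p. Replacing $X'y$ by $X'(y-y^b)$ therefore changes the law of $(X,S,X'y)$ by $o(1)$ in total variation. We may thus assume that the bridges are independent of $\mathcal G$. Put $\omega_n^2=\operatorname{Var}(D^*\mid\mathcal G)$.

**Step 3** We show that, for some $C$,
$$P\{\omega_n^2\ge k/\log^Ck\}\to1.\tag{3.6}$$

Let $K_0$ and $K_*$ be the knot sets, including endpoints, produced by the ideal searches on the members of $\mathcal P_0$ and $\mathcal P_*^-$. Take a population cell of depth one for $\lambda_*$ without $t_0$ in its interior. By Lemma 1, its length $\rho_1$ is not a power of 2. In its middle half, the members of $\mathcal P_0$ have lengths $(1+o(1))k2^{-d_0}$. Those of $\mathcal P_*^-$ have lengths $(1+o(1))k\rho_12^{1-d_0}$.

Apply Lemma 6 with $3\eta$ equal to the distance from $\log_2\rho_1$ to the integers. This determines $\kappa_0$. At every calm index in this region, the two final cells differ. Hence a knot within $2\ell_*$ of that index belongs to exactly one of $K_0$ and $K_*$.

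An index is calm with positive probability, by the strong law of large numbers and the independence of increments. By the ergodic theorem, with probability tending to one the region contains at least $c_1k$ knots of $K_0\triangle K_*$, for some $c_1>0$.

Let $R$ be a large power of $\log k$, and call a cell *long* if its length exceeds $R$. Let $H$ record

* the splits of all long cells in these ideal searches;
* the signs of all $z$, $z\pm\sqrt2$ and $z\pm z'$, for triples contained in a common window of length $2R$.

W.o.p., $H$ shows that every long cell is split in its middle third. It also shows that every interval of length $R/2$ contains a $j$ with $z(a,j,b)>\sqrt2$ for all recorded triples. Such knots are always added and never deleted. On this event, $H$ determines $K_0$ and $K_*$, and all final cells have length at most $R$.

There are $O(k/R)$ splits of long cells, and $\#A=o(k)$. So, with probability tending to one, we can choose from $(\mathcal G,H)$ a set $\mathcal J$ of at least $c_2k/R$ knots of $K_0\triangle K_*$ in the region. We choose them more than $2R$ apart, outside $A$, and distinct from all splits of long cells.

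Condition on $\mathcal G$, on $H$, and on all $S_j$ with $j\notin\mathcal J$. Each inequality that defines $H$ involves at most one free variable $S_j$, and confines it to an interval. The free variables are therefore independent. Each has the law $N((S_{j-1}+S_{j+1})/2,1/2)$ restricted to an interval $I_j$.

A cell $(a,b]$ has cost $\sum W_i^2-(\sum W_i)^2/(b-a)+2$. The terms $W_i^2$ cancel in the region, so
$$D^*=\text{const}+\sum_{j\in\mathcal J}q_j(S_j).$$
Here $q_j$ is quadratic, with leading coefficient at least $2/R$ in absolute value, because $j$ is a knot of only one partition.

Most of the intervals $I_j$ are not very short. Fix $j\notin A$, and condition on $\mathcal G$ and on all other values of $S$. The recorded signs change at only $\tilde O(1)$ values of $S_j$.

Next run the splits of long cells with $j$ barred. In the unrestricted searches, $j$ splits no long cell exactly when its $|z|$ is below a fixed level in each long cell of the barred trees that contains it. This confines $S_j$ to a single interval, on which the trees do not change. Thus the endpoints of $I_j$ are among $\tilde O(1)$ numbers that do not depend on $S_j$.

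The probability that $S_j$ is within $\zeta$ of one of these numbers is $\tilde O(\zeta)$. Take $\zeta$ to be a sufficiently negative power of $\log k$. The expected number of such $j$ is then $o(k/R)$. Hence, with probability tending to one, at least half of the $I_j$ have length at least $\zeta$ and come within $\log k$ of the unrestricted mean.

For these $j$, the conditional density is bounded by some $M=\tilde O(1)$. Thus $P\{|q_j-x|\le w\}\le CM\sqrt{wR}$ for all $x$ and $w$, and $q_j$ has conditional variance at least $1/(CM^4R^2)$. Summing over $j$ and using the law of total variance gives (3.6).

**Step 4** Given $\mathcal G$, each of the $O(k^{2/5})$ terms of $D^*$ depends only on the bridges inside its cell. The terms therefore have a dependency graph of bounded degree. By Lemma 5, their conditional means are $\tilde O(1)$, and w.o.p. they are $\tilde O(k^{2/5})$. They have polynomially bounded moments, so truncation at this level has a negligible effect. In particular,
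$$E(D^*\mid\mathcal G)=\tilde O(k^{2/5}),\qquad \omega_n=\tilde O(k^{3/5}).$$

We use Janson's theorem [11, Theorem 2]. Consider a sum of $N$ variables bounded by $b$, with standard deviation $\omega$ and a dependency graph of maximal degree at most $M$, where $M\ge1$. The standardized sum is asymptotically normal if $(N/M)^{1/r}Mb/\omega\to0$ for some integer $r\ge3$.

By (3.6), this holds with $r=5$, since $2/25+2/5<1/2$. Hence the conditional law of $D^*/\omega_n$ converges in probability to $N(0,1)$. The remainder in (3.5) is $o_P(\omega_n)$, and all assertions follow. ∎

**Proof of the Corollary** Underfitted models lose by an amount of order $n$, so the choice is decided by the sign of $D_n$. If $\Psi\equiv0$, then $P(D_n>0)\to1/2$. Otherwise $\Psi$ takes both signs on open sets. Since $\omega_n=o_P(k)$ and $\log_2k$ is dense modulo 1, we get the second alternative in (i).

Changing the penalty on the predictors does not change the knot searches. It only shifts $D_n$ by $a_n-\log n$, so (ii) follows from the last assertion of Theorem 2. That assertion also gives (iii), because the two assumptions together imply $D_n=(1+o_P(1))\log n$. ∎

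**Proof of Theorem 3** Put $x=t-1/2$ and fix $0<x_1<\dots<x_{m+1}<1/2$. Choose a polynomial $g_0$ in $x$, with the parity of $m$, that vanishes at 0 and equals $\operatorname{sgn}(x)x^{m-1}$ at the points $\pm x_i$.

First fix $k\ge3$. Place $\lfloor n/(4k(m+1))\rfloor$ observations at each $\pm x_i$. Space the others equally and symmetrically in $|x|\le1/n$. All candidate knots lie in this cluster.

Let $r$ be the residual vector of $g_0$ after projection on polynomials of degree $m$. No such polynomial agrees with $g_0$ at all the $\pm x_i$, so $\|r\|^2\asymp n$.

Each function $(x-s)_+^m$, with $s$ a candidate, is uniformly within $O(1/n)$ of $x_+^m$. The residual of $x_+^m$ has squared norm of order $n$ and parity opposite to that of $r$. Hence all statistics for a first knot equal one standard normal variable, up to $o_P(1)$. Since $\hat\sigma^2\ge1-o_P(1)$, the search without a predictor stops at once with probability at least $P(\chi_1^2<2)-o(1)$.

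For two candidates $s<s'$, consider the bounded spline
$$\psi=\frac{2\{(x-s)_+^m-(x-s')_+^m\}}{m(s'-s)}-x^{m-1}.$$
We have $\psi-g_0=o(1)$ at the points $\pm x_i$. In the cluster, $\psi-g_0=o(1)$ if $m\ge2$, and $r=o(1)$ if $m=1$. Thus $r'\psi=\|r\|^2+o(n)$. The projection $r^*$ of $r$ on the full spline space therefore has $\|r^*\|^2\asymp n$.

Take $X=r^*+U$, with independent standard normal $U_i$, and $\beta=0$. With no knots, $X$ lowers $AIC^*$ by an amount of order $n$. Its knot search can only lower the value further. So, up to an event of vanishing probability, $X$ is selected whenever the other search stops at once.

With all knots present, $X$ lowers $n\log\hat\sigma^2$ by only $O_P(1)$. Every model containing $X$ therefore loses by at least $\log n-2k-O_P(1)$ to the model with all knots and no predictor. This gives consistency of the exhaustive search. Finally, let $k\to\infty$ slowly enough. ∎

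## 4 Appendices

**Appendix A**

**Proof of Lemma 1** Put $\Gamma=\partial_s\{B(a,s)+B(s,b)\}$. The function $B$ and its gradient vanish when $xx'=0$. Where $xx'>0$, its first and second derivatives are $O(c^2\rho^3)$ and $O(c^2\rho^2)$. Thus $\Gamma=O(c^2\rho^3)$, and $\Gamma$ has Lipschitz constant $O(c^2\rho^2)$.

Since $Q'(s)=-\rho\{s-(a+b)/2\}/2+\Gamma$, strong concavity follows for small $c_0$. The maximizer satisfies $s-(a+b)/2=2\Gamma/\rho$, which gives the bounds on $s$. The relative errors $O(c^2\rho)$ are summable over depth, which gives the bounds on the lengths. Finally, $B$ has positive partial derivatives in $x$ and $x'$ when $cxx'\ne0$. So $\Gamma\ne0$ at $(a,s,b)=(0,1/2,1)$ if $c\ne0$ and $t_0\ne1/2$. ∎

**Appendix B**

**Proof of Lemma 2** Let $M$ be the residual projection for the step functions with knots $K$, and let $X$ contain the columns of the model. Put $G=X'MX$, $\delta=G^{-1}X'My$ and $q=X'e_j$. The updating formula for least squares gives
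$$\tau=\frac{z-\delta'q}{\sqrt{1-q'G^{-1}q}}.\tag{4.1}$$

Write $g=(g_0(T_i))$ and $h=(c1\{T_i>t_0\})$, and let $\iota$ be the last coordinate vector. Define
$$G^\circ=nI+(h'Mh)\iota\iota',\qquad \delta^\circ=\frac{h'Mg}{n+h'Mh}\,\iota,\qquad q^\circ=(h'e_j)\iota.$$
Let $\tau^\circ$ be (4.1) computed from these quantities and $z^\circ$.

The following bounds hold w.o.p. for all $K$.

* The vector $Mh$ is supported on the jump cell and has only polynomially many possible values. So $U'Mh$ and $\varepsilon'Mh$ are $\tilde O(\|Mh\|)$.
* Each cell contributes $\tilde O(\ell^{3/2})$ to $U'Mg$.
* The matrix $I-M$ projects into the $k$-dimensional space of block-constant vectors. So $U'(I-M)U$ and $U'(I-M)\varepsilon$ are $\tilde O(k)$.

It follows that $G-G^\circ=\tilde O(n^{1/2})$ and $\delta-\delta^\circ=\tilde O(k^{-3/2})$. Also $q-q^\circ=\tilde O(1)$ and $|\delta^\circ|\le|c|\gamma(\ell_0/k)^2/8$. Outside the jump cell $q^\circ=0$, and inside it $|q^\circ|\le|c|(n\ell_0/k)^{1/2}/2$. Substitution in (4.1) gives (i) and (iii).

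For (ii), part (i) places the maximizer in the middle third of the cell. On that range use the submultiplicative norm
$$\|\phi\|_*=\max_j|\phi_j|+\max_{j\ne j'}|\phi_j-\phi_{j'}|\,(\ell/|j-j'|)^{1/2}.$$
By (3.2), $\|z-z^\circ\|_*$ and $\|q-q^\circ\|_*$ are $\tilde O(1)$, while $\|q^\circ\|_*=O(n^{1/2})$.

The numerators of $\tau$ and $\tau^\circ$ thus differ by $\tilde O(1)$ in this norm, and the numerator of $\tau^\circ$ has norm $O(\ell^{3/2})$. The expressions under the square roots are bounded away from zero and differ by $\tilde O(k^{-3/2})$. Hence $\|\tau-\tau^\circ\|_*=\tilde O(1)$.

Direct summation, with $Q$ formed for the cell $(a/k,b/k]$, gives
$$(\tau_j^\circ)^2=n\gamma^2\{Q(j/k)-B(a/k,b/k)\}+O(1).$$
Suppose that the maximizer of $\tau$ is at distance $d$ from the integer nearest to $ks(a/k,b/k)$. Strong concavity and $\tau^\circ\asymp\ell^{3/2}$ give $d^2\ell^{-1/2}=\tilde O((1+\sqrt d)\ell^{-1/2})$. So $d=\tilde O(1)$. The argument for $z$ is the case without predictors.

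Finally, suppose that all cells have length $\tilde O(1)$. The bounds above give $X'My=U'\varepsilon+\tilde O(k)$. Let $V=n+\tilde O(n^{1/2})$ be the within-block sum of squares of $y$. Then
$$n\hat\sigma^2=V+(F_K-2N)-n^{-1}|U'\varepsilon|^2+o(1),\qquad F_K=\tilde O(k).$$
Expanding the logarithm proves (3.3), with $A_n=n\log(V/n)$. ∎

**Appendix C**

**Proof of Lemma 3** The index $j$ is a wall if
$$\xi_{i'}>\tfrac32-\mu(i'-j-\tfrac12)\ \text{ for all } i'>j,\qquad \xi_i<\mu(j+\tfrac12-i)-\tfrac32\ \text{ for all } i\le j.$$
This event has positive probability. Wall events at distance more than $2\log^2k$ are independent, which proves the first assertion.

When all $|\xi_i|\le\log k$, the defining inequality of a wall extends to all $i\le j<i'$. Hence $z>3/\sqrt2>2$. A wall is therefore always added and never deleted, and deletions between consecutive walls are unaffected by events elsewhere.

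It follows that final cells have length $\tilde O(1)$ and that the cost per block is $\tilde O(1)$. The searches on the two sides of (3.4) have the same forward knots. Their final knots can differ only between the walls that surround the endpoints of $\mathcal P$. ∎

**Proof of Lemma 4** By Lemma 2(i), whenever the forward stage splits a cell of length $\ell$, no cell is longer than $1.2\ell+\tilde O(1)$. By Lemma 1, all cells of depth less than $d_0$ are therefore split first.

When a cell other than the jump cell is split, Lemma 2(iii) gives $\tau-z=\tilde O(\eta_\ell)$. Here $\eta_\ell=(\ell/k)^2+k^{-3/2}$ in general, and $\eta_\ell=k^{-3/2}$ in case (ii). The actual and ideal splits can differ only if $z_j\pm z_{j'}=\tilde O(\eta_\ell)$ for two knots within $\tilde O(1)$ of the midpoint.

There are $\tilde O(k/\ell)$ possible cells with length in $[\ell,2\ell]$, because long cells have their endpoints in prescribed zones. By (3.2), the probability of a disagreement at this scale is $\tilde O(k\ell^{-1/2}\eta_\ell)$. Sum over dyadic $\ell$. In case (ii) the total is $\tilde O(k^{-1/2})$. In case (iii) only $\ell=O(k^{3/5})$ occurs, and the total is $\tilde O(k^{-1/10})$.

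Now consider distinct triples in a common window of length $\tilde O(1)$. Their coefficient vectors have sign patterns that are neither equal nor opposite, and nonzero block coefficients of size at least $1/\tilde O(1)$. So, except with probability $\tilde O(k^{-1/4})$, all the quantities $|z\pm z'|$ and $|z\pm\sqrt2|$ exceed $k^{-5/4}$.

Once all cells have length $\tilde O(1)$, the threshold for $|\tau|$ is $\sqrt2+\tilde O(k^{-3/2})$. Outside the jump cell, $\tau-z=\tilde O(k^{-3/2})$. The stopping decisions there are thus the ideal ones.

By Lemma 2(iii), walls are added and never deleted even near the jump, so cells remain short. Between consecutive walls that do not enclose the jump, deletions follow the ideal rule. This proves (i) and (ii), and (iii) follows as in (3.4). ∎

**Appendix D**

**Proof of Lemma 5** The cost $F(I)$ has polynomially bounded moments. Events that fail to hold w.o.p. are therefore negligible in expectations and, w.o.p., in conditional expectations.

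We first prove (i) when $A\cap[a,b]=[a,a']\cup[b',b]$, with both pieces of length $\tilde O(1)$. Let $\tilde S$ be a Gaussian walk that shares the bridge of $S$ on $[a',b']$ and is otherwise independent of it. Then $\tilde S$ is independent of $S_A$. Adding a constant to $W$ changes neither the search nor its cost. After doing so, $W$ and $\tilde W$ agree on $(a',b']$ and differ by $\tilde O(1)$ elsewhere in $I$.

A common node inside $(a',b']$ has the same descendants in both searches. Any other common node, of length $r$ above a suitable power of $\log k$, has $a$ or $b$ as an endpoint. In it, $z_j-\tilde z_j$ is a combination of $\{v/(ur)\}^{1/2}$ and $\{u/(vr)\}^{1/2}$, with coefficients $\tilde O(1)$ that do not depend on $j$. This difference varies by $\tilde O(r^{-3/2})$ across the zone of the midpoint.

The searches can thus split the node differently only if $\tilde z_j-\tilde z_{j'}=\tilde O(r^{-3/2})$ for two knots in that zone. Let $E_d$ be the event that this occurs for one of the $\tilde O(1)$ possible end nodes of depth $d$, whose lengths are about $r_d=2^{-d}|I|$. It depends only on $\tilde S$, and $P(E_d)=\tilde O(1/r_d)$ by (3.2).

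The two sequences have the same walls away from the ends. Hence w.o.p.
$$|F(I)-\tilde F(I)|=\tilde O\Big(1+\sum_dr_d1_{E_d}\Big).$$
The sum is independent of $S_A$ and has mean $\tilde O(1)$. This proves the special case. By further conditioning, it also covers subsets of two such end intervals.

For (ii), apply the preceding results with $k$ of order $\ell$. Let $x_\ell$ maximize $z(0,j,\ell)$ over the zone of $\ell/2$. W.o.p. it is the first split. By reflection, $x_\ell$ and $\ell-x_\ell$ have the same law. Conditioning on $S$ in this zone and at the endpoints, and using (3.4), we get
$$f(\ell)=2Ef(x_\ell)+O(\log^C\ell).\tag{4.2}$$

Uniformly for $j$ within $\tilde O(1)$ of $\ell/2$, w.o.p.,
$$\sqrt\ell\,z(0,j,\ell)=\frac{\mu\ell^2}4-\frac\mu2\Big(j-\frac\ell2\Big)^2-2S_j+\frac{2jS_\ell}\ell+\tilde O(1/\ell).$$
Passing from $\ell$ to $\ell+1$ adds a function of $j$ whose increments are $\mu/2+o(1)>0$. Hence $x_{\ell+1}\ge x_\ell$ w.o.p. Since $Ex_\ell=\ell/2$, it follows that $2E|x_{\ell+1}-x_\ell|=1+O(1/\ell)$. By (4.2),
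$$|f(\ell+1)-f(\ell)|\le\{1+O(1/\ell)\}\max_{r\le2\ell/3}|f(r+1)-f(r)|+O(\log^C\ell).$$
Iteration bounds the increments of $f$ by $O(\log^{C+1}\ell)$.

Interpolate $f$ linearly. Then (4.2) shows that $f(2x)-2f(x)$ is bounded by a power of $\log x$. So $\bar f(x)=\lim_d2^{-d}f(2^dx)$ exists locally uniformly and differs from $f$ by at most a power of $\log x$. It satisfies $\bar f(2x)=2\bar f(x)$, which proves (ii).

For general $A$ in (i), consider the dyadic subintervals of $I$ that have length at least $\Delta^2$ and come within $\Delta$ of $A$. There are $\tilde O(1)$ of them. Add the zones of their midpoints to $A$, and split the corresponding nodes.

The result is a partition into $\tilde O(1)$ nodes, determined w.o.p. by $S$ on the enlarged set. Each member has length $\tilde O(1)$ or meets that set only near its ends. By (ii), the values of $f$ at their lengths sum to $f(|I|)+\tilde O(1)$. The special case and (3.4) now give (i).

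For (iii), put $\ell=|I|$; the assertion is trivial if $\ell=\tilde O(1)$. Otherwise cut the ideal tree into about $\ell^{2/3}$ nodes of length about $\ell^{1/3}$, and condition on $S$ in the zones of their endpoints. Their costs are independent, are w.o.p. $\tilde O(\ell^{1/3})$, and have means $f(|J|)+\tilde O(1)$. Hoeffding's inequality after truncation, (3.4) and (ii) give the result. ∎

**Appendix E**

**Proof of Lemma 6** Here $o(1)$ denotes a quantity made arbitrarily small by choosing first $\mu$ and then $\alpha$ small. In any cell that comes within $5\ell_*$ of $i$, with $\theta=u/\ell$,
$$z^\circ=\sqrt2\,(\ell/\ell_*)^{3/2}\cdot2\sqrt{\theta(1-\theta)},\qquad |z-z^\circ|\le4\alpha(\ell+5\ell_*).$$
Such a cell is split if $\ell\ge(1+o(1))\ell_*$, and is not split if $\ell\le(1-o(1))\ell_*$. When it is split,
$$|\theta-1/2|\le1/\ell+C_\mu\alpha^{1/2}\ell^{-1/4}.$$

These errors sum to $o(1)$ along a line of descent. Every terminal forward cell within $5\ell_*$ of $i$ therefore has length $(1+o(1))2^{-d}|I|$ for some integer $d$. This length lies between $(1/2-o(1))\ell_*$ and $(1+o(1))\ell_*$.

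During the backward stage, a knot within $3\ell_*$ of $i$ has adjacent cells of lengths $u,v\ge(1/2-o(1))\ell_*$. Its $z^\circ$ is then at least a positive multiple of $u+v$, so $z=(1+o(1))z^\circ$. Deleting it requires $uv(u+v)\le(1+o(1))\ell_*^3/4$. This forces both $u$ and $v$ to equal $(1/2+o(1))\ell_*$.

Thus the final cell containing $i$ is either a terminal forward cell or the union of two such cells of nearly equal length. The assertion follows in both cases. ∎
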